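# A short proof of the formula for the quasistability radius under a Pareto–lexicographic principle of optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subject of this note is a linear multicriterion problem on a finite system of at least two subsets. Its criteria are split into groups, with Pareto comparison inside a group and lexicographic priority among the groups. Bukhtoyarov and Emelichev found its quasistability radius under independent perturbations of the coefficients in the metric $l_\infty$. Their formula is proved here in full generality by a single chain of equivalences, instead of separate lower and upper bounds. The only tool is that a sum of open intervals is an open interval.

**Mathematics Subject Classification 2020:** 90C27, 90C29, 90C31.

**Key words and phrases:** vector trajectorial problem, Pareto optimality, lexicographic optimality, quasistability radius, interval arithmetic.

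## 1 Introduction

The data of an optimization problem are seldom exact, so one asks how far they can move before some optimal solution stops being optimal. This threshold is the quasistability radius. For scalar combinatorial problems, radii of this kind are surveyed in [1]. For linear vector problems in the metric $l_\infty$, the quasistability radius was found in [2] for the Pareto principle and in [3] for the lexicographic one. Bukhtoyarov and Emelichev [4] obtained a formula that contains both cases.

The proof in [4] has two halves. One lemma shows, by contradiction and a norm estimate, that small perturbations preserve optimality. A second lemma builds a matrix that destroys it. The theorem is then assembled from two opposite inequalities, with a separate case for the value zero and an auxiliary level between the radius and the size of the perturbation. Friedlander's recent proof for one criterion and a unique optimum [5, Lemma 2.2] follows the same plan: Hölder's inequality, then an extremal perturbation.

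This note reproves the theorem of [4] by finding all the values that the cost differences between two trajectories can take. These values fill *open* intervals, so making the differences negative is no harder than making them nonpositive. Domination lies between these two requirements, and one therefore never has to decide what happens at a tie. The two halves become one equivalence, with no case distinction and no auxiliary level.

The ingredients are not new. The exact range of a linear form with interval coefficients is the idea behind the Oettli–Prager theorem [6] and Gerlach's version for inequalities [7]. Property 1 below is a form of Properties 2 and 3 of [4]. The contribution is the way these facts are combined, and everything used is proved below.

Related formulas are known for Slater comparison inside the groups [8], for integer problems in the metric $l_p$ [9], and for a single Pareto optimum under a monotone norm [10]. The last of these rests on the Minkowski–Mahler inequality. For [8–10] I rely on the authors' summaries; the detailed comparison of proofs is with [4] and [5].

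## 2 Basic definitions and notations

The problem and its notation are those of [4]. Let $N_n=\{1,\dots,n\}$, $n\ge1$, and $E=\{e_1,\dots,e_m\}$, $m\ge2$. Fix a family $T\subseteq2^E$ with $|T|\ge2$, whose members are called trajectories. A matrix $A=[a_{ij}]\in\mathbf R^{n\times m}$ with rows $A_i$ gives each trajectory the costs

$$f_i(t,A_i)=\sum_{e_j\in t}a_{ij},\qquad i\in N_n,$$

which are to be minimized. They form the vector $f(t,A)$.

Let $\mathcal I=(I_1,\dots,I_s)$ be an ordered partition of $N_n$ into nonempty groups. For $y,y'\in\mathbf R^n$, write $y\ \Omega^n_{\mathcal I}\ y'$ if $y\ne y'$ and $y_i\ge y'_i$ for all $i$ in the first group on which the two vectors differ. Say that $t'$ *dominates* $t$ *under* $A$ if $f(t,A)\ \Omega^n_{\mathcal I}\ f(t',A)$. No trajectory dominates itself. The undominated trajectories are called optimal, and they form the set $T^n(A,\mathcal I)$.

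For distinct trajectories $t,t'$, define the *gaps*

$$g_i(A)=f_i(t',A_i)-f_i(t,A_i),\qquad i\in N_n,$$

where the pair $t,t'$ is understood from the context. Put

$$\Delta(t,t')=|t\setminus t'|+|t'\setminus t|\ge1,\qquad d^n(t,t',A)=\max_{i\in I_1}\frac{g_i(A)}{\Delta(t,t')}.$$

**Property 1.** *For every matrix $C\in\mathbf R^{n\times m}$,*

$$\forall i\in I_1\ \ g_i(C)<0\quad\Rightarrow\quad t'\text{ dominates }t\text{ under }C\quad\Rightarrow\quad\forall i\in I_1\ \ g_i(C)\le0.\tag{1}$$

Indeed, either the comparison is decided in the group $I_1$, or all gaps in that group vanish.

**Property 2.** *The set $T^n(A,\mathcal I)$ is nonempty.*

Indeed, a trajectory whose vector of group sums $\big(\sum_{i\in I_r}f_i(t,A_i)\big)_{r=1}^s$ is lexicographically least is undominated.

For $\varepsilon>0$, let $\mathcal B(\varepsilon)$ consist of the matrices $B=[b_{ij}]\in\mathbf R^{n\times m}$ with all entries in $(-\varepsilon,\varepsilon)$. Put

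$$K^n(A,\mathcal I)=\{\varepsilon>0:\ T^n(A,\mathcal I)\subseteq T^n(A+B,\mathcal I)\ \text{ for all }B\in\mathcal B(\varepsilon)\}.$$

The *quasistability radius* $\rho^n(A,\mathcal I)$ is the supremum of this set, with the convention $\sup\emptyset=0$.

## 3 Lemma

**Lemma.** *Let $t\ne t'$ and $\varepsilon>0$. Then $t'$ dominates $t$ under $A+B$ for some $B\in\mathcal B(\varepsilon)$ if and only if $d^n(t,t',A)<\varepsilon$.*

**Proof.** Write $\Delta=\Delta(t,t')$. In the expression

$$g_i(A+B)=g_i(A)+\sum_{e_j\in t'\setminus t}b_{ij}-\sum_{e_j\in t\setminus t'}b_{ij},$$

the $\Delta$ terms $\pm b_{ij}$ range independently over $(-\varepsilon,\varepsilon)$. Hence $g_i(A+B)$ ranges over the whole open interval

$$\big(g_i(A)-\varepsilon\Delta,\ g_i(A)+\varepsilon\Delta\big),$$

equal terms being enough to reach any of its points. Different gaps involve different rows of $B$, so they vary independently.

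An open interval contains a negative number exactly when its left end is negative, and the same is true with "nonpositive number". So each of the two outer statements in (1) holds for some $C=A+B$ exactly when $g_i(A)-\varepsilon\Delta<0$ for all $i\in I_1$, that is, when $d^n(t,t',A)<\varepsilon$. By (1), the same is true of the middle statement. ∎

## 4 Theorem

**Theorem** (Bukhtoyarov and Emelichev [4]). *For every $n\ge1$, every $A\in\mathbf R^{n\times m}$ and every ordered partition $\mathcal I$ of $N_n$,*

$$\rho^n(A,\mathcal I)=\min_{t\in T^n(A,\mathcal I)}\ \min_{t'\in T\setminus\{t\}}d^n(t,t',A).\tag{2}$$

**Proof.** Let $\varphi$ be the right side of (2). It exists by Property 2, and $\varphi\ge0$ because $d^n(t,t',A)<0$ would make $t$ dominated, by (1). For $\varepsilon>0$ the Lemma gives

$$\begin{aligned}
\varepsilon\in K^n(A,\mathcal I)
&\iff\text{no }t\in T^n(A,\mathcal I)\text{ is dominated under any }A+B,\ B\in\mathcal B(\varepsilon)\\
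&\iff d^n(t,t',A)\ge\varepsilon\ \text{ for all }t\in T^n(A,\mathcal I),\ t'\in T\setminus\{t\}\\
&\iff\varepsilon\le\varphi.
\end{aligned}$$

Thus $K^n(A,\mathcal I)=(0,\varphi]$, and $\rho^n(A,\mathcal I)=\varphi$. ∎

## 5 Corollaries

The partition $\mathcal I_P=(N_n)$ gives the Pareto set $P^n(A)$. The partition $\mathcal I_L=(\{1\},\dots,\{n\})$ gives the set $L^n(A)$ of lexicographic optima. Substituting them into (2) recovers the earlier formulas.

**Corollary 1** [2, 3]. *For every $A\in\mathbf R^{n\times m}$,*

$$\rho^n(A,\mathcal I_P)=\min_{t\in P^n(A)}\ \min_{t'\ne t}\ \max_{i\in N_n}\frac{f_i(t',A_i)-f_i(t,A_i)}{\Delta(t,t')},$$

$$\rho^n(A,\mathcal I_L)=\min_{t\in L^n(A)}\ \min_{t'\ne t}\frac{f_1(t',A_1)-f_1(t,A_1)}{\Delta(t,t')}.$$

The problem is *quasistable* when its radius is positive. The next criterion is read off from (2).

**Corollary 2** [4]. *The problem is quasistable if and only if, for every $t\in T^n(A,\mathcal I)$ and every trajectory $t'\ne t$, some $i\in I_1$ satisfies $f_i(t',A_i)>f_i(t,A_i)$.*

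Sections 3 and 4 use only three facts about domination: it is irreflexive, it satisfies (1), and some trajectory is optimal. The same proof therefore gives a more general statement.

**Corollary 3.** *Let $\emptyset\ne J\subseteq N_n$, and let $R$ be an irreflexive relation on $\mathbf R^n$ such that*

$$\forall i\in J\ \ y_i>y'_i\quad\Rightarrow\quad y\ R\ y'\quad\Rightarrow\quad\forall i\in J\ \ y_i\ge y'_i.$$

*Define the optimal set and the radius with $R$ in place of $\Omega^n_{\mathcal I}$. If the optimal set for $A$ is nonempty, then (2) holds with $J$ in place of $I_1$.*

For example, one may require strict inequalities throughout the first group on which $y$ and $y'$ differ. This is Slater comparison inside the groups, the kind of principle studied in [8]. Corollary 3 applies with $J=I_1$, and the argument for Property 2 again shows that the optimal set is nonempty.
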